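# A Short Proof and a Correction of the Social Balance Theorem for Interplaying Appraisal and Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Cui, Mei, Dörfler and Buss introduced a model in which appraisals are normalized inner products of opinion vectors, and opinions are averaged with signed weights proportional to the appraisals. Their main theorem asserts that certain consensus equilibria are locally stable and that four properties are equivalent: non-vanishing appraisals, convergence to a non-zero modulus consensus, modulus sign-consensus, and eventual social balance. We give a short, self-contained proof based on two elementary estimates. For every initial opinion matrix without a zero row, we show that the first, second and fourth properties are equivalent and follow from the third. The remaining implication is false as stated, as an example with two agents and two issues shows. We determine exactly when it holds, and deduce that the four-way equivalence is true for almost every initial condition. Local stability is proved for every non-zero modulus consensus.

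**Index Terms:** structural balance, appraisal dynamics, opinion dynamics, signed networks

## I. INTRODUCTION

*a) Motivation and problem description:* People tend to like those who share their views, and to move toward the views of those they like. Liu et al. [1] turned this feedback into a discrete-time dynamical system. Their main result, [1, Theorem 2], says that a group whose appraisals stay away from zero splits into at most two factions, with opposite limiting opinions.

In this paper we derive this conclusion from two facts. First, an unbalanced step reduces the largest length of an opinion vector by at least a fixed fraction of the weakest appraisal. Second, after one balanced step the opinions are, up to signs, repeatedly averaged inside a convex set that avoids the origin.

*b) Literature Review:* The proof in [1] uses an extended LaSalle principle, an analysis of equality cases, and a separate proposition on sign patterns. It follows the approach of Mei et al. [2] to a model without opinions, where LaSalle's principle is combined with a covering argument and a further convergence proof. An analogous equivalence for a richer model is reported in [3], of which we have seen only the abstract. De Pasquale and Valcher [4] analyze a variant that keeps only the signs of the appraisals.

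Several of our ingredients are known. Changing signs to make a balanced network cooperative is Altafini's gauge transformation [5]. Liu, Chen, Başar and Belabbas [6] show that persistent imbalance drives time-varying signed averaging to zero, under connectivity assumptions and a lower bound on the non-zero weights. Our Proposition 1 is an explicit one-step form of this principle for the present model. Configurations that are positively correlated up to signs also serve as trapping regions in geometric opinion exchange [7]. The contraction of convex hulls in Proposition 2 is the classical argument for positive stochastic matrices [8]. No result from these works is assumed below.

*c) Contributions:* We prove every assertion of [1, Theorem 2] except one implication, which is false: convergence need not lead to modulus sign-consensus. We show that it does so exactly when every issue with a non-zero initial column has a non-zero limit. The exceptional initial conditions form a null set.

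The proof needs no invariance principle and no classification of equilibria. It also gives somewhat more than [1]. The model is well defined whenever no initial opinion vector is zero, and stability holds at every non-zero modulus consensus. Moreover, social balance at a single time already forces exponential convergence.

*d) Organization:* Section II recalls the model. Section III proves the theorem. Section IV gives the counterexample and the almost-everywhere statement, and Section V concludes.

## II. NOTATIONS, DEFINITIONS, AND MODEL SET-UP

*Notations:* There are $n$ agents and $m$ issues. The opinion matrix is $Y\in\mathbb R^{n\times m}$, and the appraisal matrix $X\in\mathbb R^{n\times n}$ defines a signed network $G(X)$. Table I lists the other notation.

**TABLE I: Notations**

| Symbol | Meaning |
|---|---|
| $y_i\in\mathbb R^m$ | opinion vector of agent $i$, i.e., row $i$ of $Y$ |
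| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$ | Euclidean inner product, Euclidean norm, 1-norm |
| $R(Y)$ | the norm $\max_i\lVert y_i\rVert$ |
| $\lvert X\rvert_{\min}$ | $\min_{i,j}\lvert X_{ij}\rvert$ |
| $\operatorname{sgn}$ | entry-wise sign, with values in $\{-1,0,1\}$ |
| $\mathcal S$ | set of opinion matrices without a zero row |

**Definition 1 (Social balance).** The network $G(X)$ is *balanced* if $X_{ii}>0$ and $\operatorname{sgn}(X_{ij}X_{jk}X_{ki})=1$ for all $i,j,k$.

**Definition 2 (Acute vectors).** Vectors $z_1,\dots,z_n$ are *acute* if $\langle z_j,z_k\rangle>0$ for all $j,k$.

### A. Model Description

We write $Y$ for $Y(t)$, and a superscript $+$ denotes a value at time $t+1$.

**Definition 3 (The interplay model [1]).** Starting from $Y(0)=Y_0\in\mathcal S$, let

$$
X^+_{ij}=\frac{\langle y_i,y_j\rangle}{\|y_i\|_1},\tag{1}
$$

$$
W^+_{ij}=\frac{X^+_{ij}}{\sum_l|X^+_{il}|}=\frac{\langle y_i,y_j\rangle}{\sum_l|\langle y_i,y_l\rangle|},\tag{2}
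$$

$$
y_i^+=\sum_j W^+_{ij}\,y_j.\tag{3}
$$

A *non-zero modulus consensus* is a matrix $\rho a^\top$ with $\rho\in\{\pm1\}^n$ and $a\in\mathbb R^m\setminus\{0\}$. In the notation of [1], this is $[a_1\rho,\dots,a_m\rho]$.

## III. THEORETICAL ANALYSIS

We start with three direct consequences of the definitions.

**Lemma 1 (Finite-time behavior).** For $Y\in\mathcal S$:

- i) $Y^+\in\mathcal S$, so the solution exists for all time;
- ii) $|X^+_{ij}|\le R(Y)$ for all $i,j$;
- iii) $G(X^+)$ is balanced if and only if $\rho_1y_1,\dots,\rho_ny_n$ are acute for some $\rho\in\{\pm1\}^n$.

*Proof.* In $\langle y_i^+,y_i\rangle=\sum_jW^+_{ij}\langle y_i,y_j\rangle$, every term is non-negative and the term $j=i$ is positive. This gives i). Statement ii) follows from the Cauchy–Schwarz inequality and $\|y_i\|\le\|y_i\|_1$.

For iii), put $s_{jk}=\operatorname{sgn}X^+_{jk}=\operatorname{sgn}\langle y_j,y_k\rangle$. Acuteness means that $s_{jk}=\rho_j\rho_k$ for all $j,k$, which implies balance. Conversely, balance gives $s_{1j}s_{jk}s_{k1}=1$, so $\rho_j=s_{1j}=s_{j1}$ works. ∎

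**Remark 1.** In [1], the initial condition is restricted to those matrices whose solution stays in $\mathcal S$. By Lemma 1 i), this is no restriction. The analogous fact for the sign-only model is [4, Lemma 3].

The next two propositions contain the substance of the proof.

**Proposition 1 (Unbalanced steps).** If $Y\in\mathcal S$ and $G(X^+)$ is not balanced, then

$$
R(Y^+)\le R(Y)-\frac{|X^+|_{\min}}{2n}.
$$

*Proof.* Let $R=R(Y)$ and $\epsilon=|X^+|_{\min}/(nR)$. By Lemma 1 ii), $|W^+_{il}|\ge\epsilon$ for all $i,l$. Fix $i$, and write (3) as a convex combination

$$
y_i^+=\sum_l|W^+_{il}|\,z_l,\qquad z_l=\pm y_l.
$$

By Lemma 1 iii), the $z_l$ are not acute. Hence $\langle z_j,z_k\rangle\le0$ for some $j\ne k$, and so $\|z_j+z_k\|\le\sqrt2R\le\frac32R$. Splitting off $\epsilon(z_j+z_k)$ leaves non-negative weights of total $1-2\epsilon$. Therefore

$$
\|y_i^+\|\le\tfrac32\epsilon R+(1-2\epsilon)R=R-\tfrac12\epsilon R.\qquad∎
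$$

**Proposition 2 (Balanced steps).** Let $\rho\in\{\pm1\}^n$, and suppose that the vectors $z_i(t)=\rho_iy_i(t)$ are acute at time $s$. Let $K$ be their convex hull at that time. Then they lie in $K$ and are acute for all $t\ge s$, and they converge exponentially to a common point $a\in K$ with $a\ne0$.

*Proof.* Let $c>0$ and $C$ be the smallest and largest of the numbers $\langle z_i(s),z_j(s)\rangle$, and put $\gamma=c/C$. By bilinearity,

$$
c\le\langle u,v\rangle\le C\qquad\text{for all }u,v\in K.\tag{4}
$$

Multiplying (3) by $\rho_i$ gives

$$
z_i^+=\sum_j\frac{\langle z_i,z_j\rangle}{\sum_l|\langle z_i,z_l\rangle|}\,z_j.
$$

Let $K(t)$ be the convex hull of the $z_i(t)$, and let $\bar z(t)$ be their mean. If $K(t)\subseteq K$, then by (4) the weights above are at least $\gamma/n$ and sum to one. Thus

$$
K(t+1)\subseteq\gamma\,\bar z(t)+(1-\gamma)K(t)\subseteq K(t).
$$

By induction, the sets $K(t)$, $t\ge s$, are nested, and their diameters shrink at least by the factor $1-\gamma$ at each step. They therefore shrink to a point $a\in K$. Acuteness and $a\neq0$ follow from (4). ∎

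We can now prove the main theorem. Statements i)–iv) are those of [1, Theorem 2], and v) is an addition.

**Theorem 1 (Social balance and modulus consensus).** For the model (1)–(3), the following hold.

**a)** Every non-zero modulus consensus $\rho a^\top$ is a locally (Lyapunov) stable equilibrium.

**b)** For $Y_0\in\mathcal S$, consider these statements:

- i) *Non-vanishing appraisals:* $\liminf_{t\to\infty}|X(t)|_{\min}>0$.
- ii) *Convergence:* for some $\rho\in\{\pm1\}^n$ and $a\ne0$,
$$Y(t)\to\rho a^\top\qquad\text{and}\qquad X(t)\to\frac{\|a\|^2}{\|a\|_1}\,\rho\rho^\top.$$
- iii) *Modulus sign-consensus:* for all sufficiently large $t$, $\operatorname{sgn}y_i(t)=\pm\operatorname{sgn}y_j(t)$ for all $i,j$.
- iv) $G(X(t))$ is balanced for all sufficiently large $t$.
- v) $G(X(t))$ is balanced for at least one $t\ge1$.

Then i), ii), iv) and v) are equivalent, and iii) implies all of them.

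**c)** Suppose that ii) holds. Then iii) holds if and only if $a_k\ne0$ for every $k$ such that column $k$ of $Y_0$ is non-zero.

*Proof.* For a), let $B$ be the closed ball with center $a$ and radius $r$, where $0\le r\le\|a\|/3$. Any two points of $B$ have inner product at least $\|a\|^2-2r\|a\|-r^2>0$. By Proposition 2, if all $\rho_iy_i(0)$ lie in $B$, then so do all $\rho_iy_i(t)$. In other words, $R(Y_0-\rho a^\top)\le r$ implies $R(Y(t)-\rho a^\top)\le r$ for all $t$. The case $r=0$ shows that $\rho a^\top$ is an equilibrium, and the case $r>0$ shows that it is stable.

Next we prove b).

*i) ⇒ v).* If no $G(X(t))$ is balanced, then summing Proposition 1 over time gives $\sum_{t\ge1}|X(t)|_{\min}\le2nR(Y_0)$. This contradicts i).

*v) ⇒ ii).* Lemma 1 iii) and Proposition 2 give $y_i(t)\to\rho_ia$ with $a\neq0$. The limit of $X(t)$ then follows from (1).

*ii) ⇒ i) and iv).* The limit of $X(t)$ has no zero entry, and its sign pattern $\rho\rho^\top$ is balanced.

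*iv) ⇒ v).* This is immediate.

*iii) ⇒ v).* At some time $s$, there are signs $\sigma_i$ such that the vectors $\sigma_iy_i(s)$ all have the same non-zero sign pattern. These vectors are acute, so Lemma 1 iii) applies.

For c), note that $Y^+=DYY^\top Y$ with $D$ diagonal and invertible. Since $\ker(YY^\top Y)=\ker Y$, we have $\ker Y^+=\ker Y$. Hence each column of $Y(t)$ is either always zero or never zero.

If every non-zero column has $a_k\ne0$, then $\operatorname{sgn}Y(t)=\operatorname{sgn}(\rho a^\top)$ for large $t$, which gives iii). Conversely, assume iii), take $s$ and $\sigma$ as above, and let column $k$ be non-zero. The numbers $\sigma_iY_{ik}(s)$ are then all positive or all negative. By Proposition 2, $\lim_t\sigma_1Y_{1k}(t)=\pm a_k$ lies in their convex hull, so $a_k\ne0$. ∎

**Remark 2.** The proof is quantitative. By Proposition 2, balance is never lost once it is reached. If $|X(t)|_{\min}\ge\delta>0$ for all $t\ge1$, Proposition 1 therefore shows that there are at most $2nR(Y_0)/\delta$ unbalanced steps.

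## IV. EXAMPLES AND GENERIC VALIDITY

### A. A Counterexample to the Remaining Implication

The implication ii) ⇒ iii) is asserted in [1] without the condition in Theorem 1 c). That condition cannot be dropped.

**Example 1.** For $0<u<1$, equations (2) and (3) give

$$
Y=\begin{bmatrix}1&u\\1&-u\end{bmatrix},\qquad
W^+=\frac12\begin{bmatrix}1+u^2&1-u^2\\1-u^2&1+u^2\end{bmatrix},\qquad
Y^+=\begin{bmatrix}1&u^3\\1&-u^3\end{bmatrix}.
$$

Both opinion vectors converge to $(1,0)$, and every appraisal is positive and converges to $1$. Thus i), ii) and iv) hold. However, the sign patterns of the two agents are $(+,+)$ and $(+,-)$ at every time, so iii) fails.

A similar two-agent configuration is used in [4, Remark 4] to make a column vanish in the sign-only model. The initial condition in [1, Remark 3] is also a counterexample. Its rows have the form $(\pm u,\pm2u,5)$, with $u(0)=1$ and $u^+=u^3/5$. The proof in [1] takes $\operatorname{sgn}Y$ to be constant near the limit, which is not the case when some $a_k=0$.

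### B. The Four-Way Equivalence for Generic Initial Conditions

Such examples are exceptional, because the opinion dynamics commutes with rotations of the issue space.

**Proposition 3 (Generic equivalence).** For Lebesgue-almost every $Y_0\in\mathbb R^{n\times m}$, statements i)–iv) of Theorem 1 are all equivalent.

*Proof.* Almost every matrix lies in $\mathcal S$. Let $E$ be the set of $Y_0\in\mathcal S$ whose solution converges to some $\rho a^\top$, where $a\ne0$ has a zero entry. This set is Borel, since each $Y(t)$ is continuous in $Y_0$. By Theorem 1, it suffices to show that $E$ has Lebesgue measure $\lambda(E)=0$.

An orthogonal $m\times m$ matrix $Q$ preserves the inner products in (2), so the solution starting from $Y_0Q$ is $Y(t)Q$. Hence $Y_0Q\in E$ requires that $Y(t)\to\rho a^\top$ with $a\ne0$, and that $Q^\top a$ have a zero entry. For fixed $Y_0$ and Haar-random $Q$, this event has probability zero, because $Q^\top a$ is uniformly distributed on a sphere. The map $Y\mapsto YQ$ preserves $\lambda$, so Tonelli's theorem gives

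$$
\lambda(E)=\int\lambda\{Y:YQ\in E\}\,dQ=\int\operatorname{Prob}(YQ\in E)\,d\lambda(Y)=0.\qquad∎
$$

**Remark 3.** The four-way equivalence holds for *every* $Y_0\in\mathcal S$ if iii) is replaced by the statement that $Y(t)Q$ reaches modulus sign-consensus for some orthogonal $Q$. This statement implies v), because balance is unaffected by $Q$. Conversely, under ii), we can choose $Q$ so that $Q^\top a$ has no zero entry and apply Theorem 1 c).

## V. CONCLUSION

For initial opinions without a zero row, two elementary estimates show that non-vanishing appraisals, social balance, and convergence to a non-zero modulus consensus are equivalent. Modulus sign-consensus implies these properties. The converse fails exactly when an initially non-zero column of opinions tends to zero, and such failures occur only on a null set. The simulations in [1] further suggest that the equivalent properties themselves hold for almost every initial condition. That question is separate from the theorem and is not settled here.
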